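# Attaining the Fluid Benchmark in LLM Inference: Heavy-Traffic Latency and Memory Thresholds without Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

The fluid model of Large Language Model (LLM) inference prescribes a Key-Value (KV) memory $M^*$ and an equilibrium latency. We determine when a scheduler can attain both as the load $\rho$ tends to one. We consider one GPU with Poisson arrivals, a common input length, and no eviction or swapping. Output lengths are i.i.d., have a finite fifth moment, and are cut off at a growing cap. When they are unknown, the fluid latency is attainable with memory $(1+o(1))M^*$ if and only if their mean residual length is unbounded. For a class of tails that includes Weibull and lognormal, we find the optimal latency over all policies at memory $(1+\eta)M^*$, in a critical range of vanishing $\eta$. It is asymptotic to $s\Psi(\kappa)/((1-\rho)\eta)$, with $s$, $\kappa$ and $\Psi$ explicit. For heavy Weibull and lognormal tails we also locate, with its exact constant, the memory threshold at which the fluid latency becomes attainable. For Pareto tails of index above five we determine its order.

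## 1 Introduction

LLM inference puts two competing demands on GPU memory. Large batches need it to spread the fixed cost of an iteration. Paused prompts need it to keep their KV caches while shorter prompts overtake them. Pausing, the classical way to reduce delay when job sizes are unknown, therefore slows the server.

Ao et al. [2025] introduced a fluid model of this system and computed its equilibrium memory $M^*$. Their WAIT and Nested WAIT algorithms attain the fluid throughput at a fixed load, with known and unknown output lengths respectively. Every stable policy has that throughput, however. This leaves open whether the equilibrium itself can be realized, in both memory and latency. We answer this in heavy traffic, where random fluctuations of the backlog are at least as large as the equilibrium batch.

**Contributions:** Under the assumptions of Section 2, which exclude eviction and swapping, we prove three results.

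- **Attainability:** With unknown lengths, memory $(1+o(1))M^*$ can deliver the fluid latency exactly when $\sup_k\mathbb E[N-k\mid N>k]=\infty$, where $N$ is the output length. With known lengths, the condition is that $N$ be unbounded. When the condition fails, every policy loses an unbounded factor (Theorem 3.1).
- **Optimal latency:** A parameter $\kappa$ measures how much backlog the spare memory can store. For a class of tails including geometric, Weibull and lognormal, we give the optimal latency whenever $\kappa$ has a finite limit, and an algorithm that attains it (Theorem 4.1).
- **Memory threshold:** For heavy Weibull and lognormal tails, the fluid latency becomes attainable at $\kappa\sim2\ln(1/\eta)$. For Pareto tails of index above five, this holds up to a constant (Theorem 5.1).

The lower bounds cover every way of admitting, batching, pausing and idling. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

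## 2 Model

Prompts arrive at one GPU with memory capacity $C$. They have:

- Poisson arrivals of rate $\lambda$;
- a common input length $l\ge1$;
- i.i.d. output lengths, distributed as an integer $N\ge1$ with $\mathbb E N^5<\infty$.

A prompt passes through **stages** $0,1,\dots,N$, one for each iteration in which it is batched. Stage $0$ is the prefill. A prompt that has not started holds no memory. From the iteration that takes it to stage $k$, it holds $l+k$ units until it advances or finishes. Its total **work** is $S=\sum_{k=0}^N(l+k)$.

**Batching dynamics:** An iteration that takes its prompts to stages $k_1,k_2,\dots$ lasts

$$d_0+d_1\sum_i(l+k_i). \tag{1}$$

We choose the time unit so that $d_1=1$, and write $d=d_0>0$. The memory held by all prompts, batched or paused, may never exceed $C$. This is the accounting used in the analysis of Nested WAIT. A cache is released only when its prompt finishes.

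**Optimization objective:** A policy knows $\lambda$ and the law of $N$. It may use the whole observed history and may randomize. Unless stated otherwise, it learns an output length only when that prompt finishes. The system starts empty. In line with Little's law, we define

$$\mathbf{Latency}^\pi=\limsup_{T\to\infty}\frac1{\lambda T}\,\mathbb E\int_0^T\#\{\text{prompts present at }t\}\,dt,\qquad \mathrm{OPT}=\inf_\pi\mathbf{Latency}^\pi .$$

**Heavy traffic:** We fix $l$, $d$ and the law of $N$, and let $\varepsilon\to0$. Every prompt must fit in memory, so outputs are cut off at $L=\lfloor\varepsilon^{-2/5}\rfloor$. With $\hat S$ the work after this cutoff, the arrival rate is set by

$$\rho=\lambda\,\mathbb E\hat S=1-\varepsilon .$$

## 3 Fluid Benchmark and Its Attainability

The equilibrium memory of Ao et al. [2025] is $M^*=d\rho/\varepsilon$, so an equilibrium iteration lasts $d+M^*=d/\varepsilon$. A prompt waits half an iteration on average and then takes part in $N+1$ iterations. The fluid latency is therefore

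$$\mathbf{Latency}^*=\big(\mathbb EN+\tfrac32\big)\,d/\varepsilon .$$

We study capacities $C=(1+\eta)M^*$ with **headroom** $\eta=\eta(\varepsilon)\to0$. Let $e_k=\mathbb E[N-k\mid N>k]$ be the mean residual length, defined whenever $\mathbb P(N>k)>0$.

**Theorem 3.1** (Attainability). *If $\sup_ke_k=\infty$, then $\mathrm{OPT}/\mathbf{Latency}^*\to1$ for some headroom $\eta\to0$. Otherwise $\mathrm{OPT}/\mathbf{Latency}^*\to\infty$ for every headroom $\eta\to0$.*

*If output lengths are revealed on arrival, the same holds with the condition $\sup_ke_k=\infty$ replaced by the condition that $N$ is unbounded.*

For geometric outputs, the benchmark is thus attainable with known lengths and unattainable without them.

**Storage analysis:** A prompt paused at stage $k$ stores expected work

$$R_k=\mathbb E\Big[\sum_{i=k+1}^N(l+i)\,\Big|\,N>k\Big]$$

in $l+k$ units of memory. Define

$$r_k=\frac{R_k}{l+k},\qquad G(k)=\frac{\mathbb P(N>k)R_k}{\mathbb ES},\qquad \bar r(y)=\max\{r_k:G(k)\ge y\}.$$

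Here $G(k)$ is the fraction of all work that lies beyond stage $k$. Thus $\bar r(y)$ is the best storage ratio among stages that leave a fraction at least $y$ of the work to be deferred. Put

$$\theta=\varepsilon\eta,\qquad \Lambda=\ln(1/\eta),\qquad s=\frac{\mathbb ES^2}{2\,\mathbb ES},\qquad \kappa=\frac{\eta^2\,d\;\bar r(\theta)}{s}. \tag{2}$$

With full batches the backlog drains at rate about $\theta$, so its natural size is $s/\theta$. The spare memory can store work about $\eta M^*\bar r(\theta)$. The parameter $\kappa$ is asymptotically the second quantity divided by the first.

**Standing assumption:** Except in Theorem 3.1, we assume that $\eta\to0$ and $\eta\ge\varepsilon^{c_0}$ for some fixed $c_0<1/5$. The cutoff then removes little work, since $G(L)=o(L^{-3})=o(\theta)$.

## 4 PARK Algorithm and the Optimal Latency

PARK (Pause At Rare checKpoints) borrows from WAIT the rule of waiting for a threshold number of prompts. It sets aside a few very long prompts and finishes them, one at a time, while it waits.

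**Parking plan:** A plan has $J\ge0$ tiers. Each prompt is independently assigned to tier $j$ with probability $q_j$, or to no tier. A tier-$j$ prompt that is unfinished at stage $k_j$ is **parked**. We use the following notation, with all means taken after the cutoff:

- $\pi_j$ is the probability that a prompt is parked in tier $j$, and $m_j=l+k_j$ is its memory there.
- $\hat R_j$ and $\hat e_j$ are its mean remaining work and length, so finishing it alone takes mean time $D_j=\hat R_j+d\hat e_j$.
- $K_j=\lambda\pi_j\hat R_j/\theta$ is the scaled load of the tier, and $\kappa_j=\eta^2d\hat R_j/(sm_j)$.

All our plans satisfy

$$K_j\ge1,\qquad \sum_jK_j\le\Lambda^3/\eta,\qquad \sum_jK_j\hat e_j/\hat R_j\to0. \tag{3}$$

Let $Q$ be the number of unstarted prompts, $P_j$ the number parked in tier $j$, and $Y=\sum_jm_jP_j$.

**Algorithm 1** PARK

```
while true do
    Update the flag RELEASE
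    if some prompt is parked and (Q < Q* or RELEASE is on) then
        SOLO: finish, alone, the oldest prompt of the highest nonempty tier
    else if Q ≥ Q* then
        ROUND: run one round
    else
        IDLE: wait until Q = Q*
    end if
end while
```

**Rounds:** Set

$$n=\lceil\varepsilon^{-7/10}\rceil,\qquad a=\big\lfloor(C-Y-\varepsilon^{-3/4})/\mathbb E\hat S\big\rfloor .$$

A round has $n+L$ iterations. Each of the first $n$ starts the $a$ oldest unstarted prompts. Every iteration advances all prompts of this round that are neither finished nor parked. An empty iteration just takes time $d$.

The round **aborts** if an iteration lacks its $a$ new prompts or would leave less than $l+L$ memory free. The round's unparked prompts are then finished one at a time. The reserve $l+L$ always lets one prompt finish, so memory never overflows.

**Threshold selection:** Let $S^\circ$ be the work a prompt receives before it finishes or is parked. Let $\Gamma$ be the mean of $\sum k(l+k)$ over the stages counted in $S^\circ$. We take

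$$Q^*=\big\lceil(1+\lambda\Gamma)C/\mathbb E\hat S+\varepsilon^{-9/10}\big\rceil .$$

Fix $c_1\in(c_0,1/5)$ and let $\omega=\varepsilon^{c_1}$. For $0\le j\le J$ define

$$w_j=\mathbb ES^\circ+(1+\omega)\sum_{i>j}\pi_iD_i,\qquad X_j=\frac\theta s\Big[w_j(Q-Q^*)+(1+\omega)\sum_{i>j}D_iP_i\Big]. \tag{4}$$

Thus $X_0$ is the scaled backlog above the threshold, and $X_j$ is that backlog without tiers $1,\dots,j$.

Finally, set $\Psi(0)=1$ and, for $\kappa>0$,

$$\Psi(\kappa)=\min_{b\ge0}\ \frac{1+b}{1+\int_0^b\exp\!\big(b-z-\frac{b^2-z^2}{2\kappa}\big)\,dz}. \tag{5}$$

**Theorem 4.1** (Optimal Latency). *Suppose that $\bar r$ is slowly varying at $0$, that is, $\bar r(ty)/\bar r(y)\to1$ as $y\to0$ for every $t>0$. If $\kappa\to\kappa_\infty\in[0,\infty)$, then*

$$\mathrm{OPT}\sim\frac{s\,\Psi(\kappa_\infty)}{(1-\rho)\,\eta}.$$

*For every $\delta>0$, PARK with at most one tier is asymptotically within a factor $1+\delta$ of this value.*

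For $\kappa_\infty>0$, the algorithm keeps RELEASE on exactly when $X_0\ge b$, where $b$ is a minimizer in (5). The optimal priority therefore reverses. Below $b$, the parked prompts are served last. Above $b$, they are served first, because their memory is worth more as batch space.

## 5 Tiered PARK and the Memory Threshold

The latency in Theorem 4.1 exceeds the benchmark by a factor of order $1/\eta$. Removing this factor requires $\kappa\to\infty$.

**Key idea:** A late checkpoint stores work compactly, but few prompts reach it, so it absorbs only slow fluctuations. Earlier checkpoints absorb faster and smaller ones. We use tiers whose loads grow geometrically, and release them only after a rare alarm. For a fixed $\gamma\in(0,1]$, let

$$\delta=\gamma/100,\qquad \tilde\kappa=(2+\gamma)\Lambda,\qquad \tilde b=(1-4\delta)\tilde\kappa. \tag{6}$$

**Algorithm 2** Flag update for Tiered PARK (initially off)

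```
if X_0 ≥ b̃, or X_j ≥ 10Λ/K_j for some j ≥ 1 then
    Turn RELEASE on
else if no prompt is parked and Q ≤ Q* then
    Turn RELEASE off
end if
```

**Theorem 5.1** (Memory Threshold). *Suppose that $r_k=O(k)$, and that for some $\beta\in[0,1/2)$ we have $\bar r(ty)/\bar r(y)\to t^{-\beta}$ as $y\to0$ for every $t>0$. There are constants $0<c_-\le c_+<\infty$ such that*

$$\frac{\mathrm{OPT}}{\mathbf{Latency}^*}\to\begin{cases}1&\text{if }\liminf\kappa/\Lambda>c_+,\\ \infty&\text{if }\limsup\kappa/\Lambda<c_-.\end{cases}$$

*Tiered PARK attains the first limit. If $\beta=0$, then one can take $c_-=c_+=2$.*

## 6 Examples

The table follows from $R_k=\sum_{i>k}(l+i)\mathbb P(N\ge i)/\mathbb P(N>k)$ by comparing the sum with an integral. Its last column gives a headroom $\eta_c$ at which $\kappa\sim2\Lambda$.

| Output length | $r_k\sim$ | $\beta$ | Critical headroom $\eta_c$ |
|---|---|---|---|
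| Geometric | constant | $0$ | no vanishing headroom suffices |
| Weibull, $\mathbb P(N>k)=e^{-k^\nu}$, $0<\nu<1$ | $k^{1-\nu}/\nu$ | $0$ | $\sqrt{(1-\nu)(s/d)\ln\ln M^*}\,(\ln M^*)^{-\frac{1-\nu}{2\nu}}$ |
| Lognormal with log-variance $v^2$, rounded up | $v^2k/\ln k$ | $0$ | $\exp\big(-(v+o(1))\sqrt{\tfrac12\ln M^*}\big)$ |
| Pareto, $\mathbb P(N>k)=(1+k)^{-\alpha}$, $\alpha>5$ | $k/(\alpha-2)$ | $\frac1{\alpha-2}$ | $\Theta\big(((\ln M^*)^{\alpha-2}/M^*)^{\frac1{2\alpha-5}}\big)$ |

**Results:** For these Weibull and lognormal tails, headroom $1.01\,\eta_c$ attains the fluid latency, while at $0.99\,\eta_c$ every policy loses an unbounded factor. For the Pareto tails, the same transition occurs between two constant multiples of $\eta_c$. In all three families, the extra memory $\eta_cM^*$ is polynomially larger than $\sqrt{M^*}$.

## 7 Conclusion

Near the fluid memory, latency is governed by how much work a paused prompt stores per unit of cache. This ratio decides whether the fluid equilibrium is attainable. For regular tails it also determines the optimal latency and the critical memory. Heavier tails need less relative headroom, because a long output then reveals more about the work that remains.

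**Future directions:** Our results are asymptotic, and we have not measured how quickly they set in. Swapping or cheap recomputation would change the cost of pausing, and our lower bounds do not cover them. The exact threshold constant for Pareto tails remains open.

## A Related Work

### A.1 LLM Inference Scheduling

The timing model, the memory $M^*$, threshold admission and pausing at fixed stages all come from Ao et al. [2025]. Mitzenmacher and Shahout [2025] highlight the conflict between preemption and KV memory. The closest other results are:

- Li et al. [2026] prove fluid-scale optimality of a $c\mu$ rule, with affine iteration times and known lengths.
- Bao [2026] obtains asymptotically optimal latency with unit-time iterations and known, bounded lengths. Under Poisson arrivals, the load must stay bounded away from one.
- Feng et al. [2026] give constant competitive ratios for total completion time with unknown lengths and unit-time iterations.
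- Nie et al. [2026] and Dong and Cao [2026] give stability conditions under a memory limit.
- Inoue [2021] bounds latency under affine batch times, for jobs that need a single iteration.

None of these determines the optimal latency near capacity with unknown lengths.

### A.2 Ideas from Queueing Theory

In heavy traffic, size-based and age-based policies hold the backlog in the largest jobs, beyond a cutoff set by the spare capacity [Lin et al., 2011; Kamphorst and Zwart, 2020]. Pausing is free in those models. Setup times create a controllable drift in Reiman and Wein [1998] and a state-dependent drift in Coffman et al. [1998]. Ata et al. [2005] solve Brownian drift control through a first-order Bellman equation, and our equation (7) is of that kind. Identity (8) is a test-function form of work decomposition [Boxma and Groenendijk, 1987]. Here these mechanisms interact, because storing the backlog reduces the drift.

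## B Lower Bounds

Throughout, $c$ denotes a positive constant that may change from line to line. It may depend on fixed parameters, but not on $\varepsilon$, the state or the policy. Each prompt has work at most $cL^2$.

Write $\langle f\rangle=T^{-1}\mathbb E\int_0^Tf\,dt$. We let $T\to\infty$ before $\varepsilon\to0$ and omit terms that vanish with $T$.

The number of prompts present falls by at most $C+t$ in time $t$. Under a policy of finite latency, its mean at time $T$ is therefore $o(T)$. Hence work and stages are completed at their arrival rates. In particular, there are at most $\varepsilon/d$ iterations per unit time.

**Proposition B.1.** *For any headroom $\eta\to0$, and even with known lengths, $\mathrm{OPT}\ge(1-o(1))\mathbf{Latency}^*$.*

*Proof.* Let iteration $i$ have $B_i$ prompts and length $\tau_i\le\bar\tau:=d+C$. Per unit time, the sum of $\bar\tau-\tau_i$ is at most $\bar\tau\varepsilon/d-\rho\le\eta+\varepsilon$.

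Count only the batch and the arrivals during the iteration. Iteration $i$ then contributes at least $\tau_i(B_i+\lambda\tau_i/2)$ in expectation. Since $B_i+\lambda\tau_i/2\le c/\varepsilon$, replacing the leading $\tau_i$ by $\bar\tau$ changes the time average by $o(1/\varepsilon)$. Per unit time, the sum of $B_i+\lambda\tau_i/2$ is at least $\lambda(\mathbb E\min(N,L)+1+\rho/2)$. Divide by $\lambda$. ∎

**Lemma B.2.** *The function $\Psi$ is continuous on $[0,\infty)$ and satisfies $e^{-\kappa/2}\le\Psi(\kappa)\le1$. For $\kappa>0$, a minimizer $b$ in (5) exists and lies in $(0,\kappa)$. There is a nondecreasing $C^1$ function $p$ on $[0,\infty)$ with $p(0)=0$, $p(b)=\kappa$, and*

$$p'(z)-p(z)+z\min\{1,p(z)/\kappa\}=\Psi(\kappa). \tag{7}$$

*It equals $z+1-\Psi(\kappa)$ for $z\ge b$. Both $p$ and $p'$ are $(2+\kappa)$-Lipschitz.*

The proof is in Appendix F.1.

**Proposition B.3.** *Fix $\delta\in(0,1]$ and let $\kappa'=(1+\delta)^4\eta^2d\,\bar r(\delta\theta)/s$. For small $\varepsilon$,*

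$$\mathrm{OPT}\ge\frac{s\,\Psi(\kappa')}{(1+\delta)^3\,\theta}-\frac{c\,(1+\kappa')}{\varepsilon}.$$

*Proof.* Fix a policy of finite latency. Let $k_+=\min\{k:G(k)<\delta\theta\}$, and let $S_+$ be the part of $\hat S$ in stages at most $k_+$. Put

$$\rho_+=\lambda\mathbb ES_+,\qquad s_+=\tfrac12\lambda\mathbb ES_+^2,\qquad \theta_+=1-\rho_+-\frac d{d+C}.$$

Then $s_+\to s$. Since $\varepsilon-d/(d+C)\sim\theta$, we have $1-o(1)\le\theta_+/\theta\le1+\delta+o(1)$.

Regard an iteration as the overhead $d$ followed by its stages, one after another. Let $U(t)$ be the true remaining work in stages at most $k_+$, and set $z=\theta_+U/s_+$. Let $O(t)$ indicate that none of this work is being processed, so that $\langle O\rangle=1-\rho_+$. Among prompts outside the current batch, let $Q$ count the unstarted ones, and let $Y$ be the memory of the others.

*Step 1: work balance.* Take $p$ and $b$ from Lemma B.2 with parameter $\kappa'$. For $A>b$, modify $p$ beyond $A$ by letting its derivative fall linearly from $1$ to $0$ on $[A,A+1]$ and stay at $0$. The Lipschitz bounds persist, and the left side of (7) is now at least $\Psi(\kappa')-\mathbf 1\{z>A\}$.

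The process $U$ jumps by $S_+$ at rate $\lambda$ and decreases at rate $1-O$. Apply Dynkin's formula to $\int_0^zp$. This function grows linearly, so the boundary term vanishes. A Taylor expansion, using $\mathbb ES_+^3\le cL^2$, gives

$$\Big\langle p'(z)+\frac{O-(1-\rho_+)}{\theta_+}\,p(z)\Big\rangle\le c(1+\kappa')\,\theta L^2. \tag{8}$$

*Step 2: paused memory increases overhead.* An iteration has length $\tau\le d+C-Y$. The integral of $p(z)$ over its overhead is at least $d/\tau$ times the integral over the whole iteration, minus $d$ times the oscillation of $p(z)$ during the iteration.

By Doob's inequality, the expected oscillation of $U$ is at most

$$c\sqrt\tau+(1-\rho_+)\tau+\int_{\text{iteration}}O\,dt .$$

Per unit time, these terms sum to at most $c\sqrt\varepsilon$. During idleness $O=1$. Therefore

$$\langle O\,p(z)\rangle\ge\Big\langle\frac{d\;p(z)}{d+C-Y}\Big\rangle-c(1+\kappa')\,\theta\sqrt\varepsilon .$$

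Define $u=dY/(\theta_+(d+C)^2)$. By convexity, $d/(d+C-Y)\ge d/(d+C)+\theta_+u$. Substitute this in (8). Both $\sqrt\varepsilon$ and $\theta L^2$ are at most $\eta$, so

$$\langle p'(z)-p(z)+u\,p(z)\rangle\le c(1+\kappa')\,\eta. \tag{9}$$

*Step 3: locating the work.* A prompt joins at most $N+1$ batches, each lasting at most $d+C$. The part of $U$ that belongs to batched prompts therefore has time average at most $\lambda(d+C)\mathbb E[(N+1)S]\le c/\varepsilon$.

Let $U'$ be the rest of $U$. Given the observed history, it is a sum of independent terms in $[0,cL^2]$. Its conditional mean satisfies

$$\mu\le Q\,\mathbb E\hat S+\bar r(\delta\theta)\,Y,$$

because a prompt paused at stage $k<k_+$ has $r_k\le\bar r(\delta\theta)$, and one paused later contributes nothing. Its conditional variance is at most $cL^2\mu$. The inequality $(t-\delta\mu)_+\le t^2/(4\delta\mu)$ then gives $\mathbb E(U'-(1+\delta)\mu)_+\le cL^2$.

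For small $\varepsilon$, the definition of $\kappa'$ gives $(1+\delta)\theta_+\bar r(\delta\theta)Y/s_+\le\kappa'u$. Hence

$$z\le q+\kappa'u+\zeta,\qquad q=(1+\delta)\,\theta_+Q\,\mathbb E\hat S/s_+,$$

where $\zeta\ge0$ and $\langle\zeta\rangle\le c\eta$. It follows that

$$z\min\{1,p(z)/\kappa'\}\le q+u\,p(z)+\zeta .$$

Combine this with (7) and (9), and let $A\to\infty$. Since $\langle z\rangle$ is finite, $\langle\mathbf 1\{z>A\}\rangle\to0$. We obtain $\Psi(\kappa')\le\langle q\rangle+c(1+\kappa')\eta$. The latency is at least $\langle Q\rangle/\lambda\ge\langle Q\rangle\mathbb E\hat S$, which proves the claim. ∎

## C Proof of Theorem 4.1

### C.1 Estimates for One Action

An **action** of PARK is a round, a solo or an idle period. At its start, define

$$x=\frac{\theta w_0}{s}(Q-Q^*),\qquad u=\frac{Y}{\eta M^*},\qquad h=\frac{\theta^2}{s}\,\mathbb E[\text{duration of the action}].$$

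Expectations for an action are conditional on the history at its start, and $\Delta$ denotes the change during it. An event is **negligible** if its probability is $O(\varepsilon^m)$ for every $m$.

**Lemma C.1.** *Suppose that (3) holds and that every round starts with $u\le2$. Then $w_j\to\mathbb ES$, and the following hold uniformly in $j$ and in the starting state.*

*(a) In a round,*

$$\mathbb E\Delta X_j=\Big(u-1-\sum_{i\le j}K_i+o(1)\Big)h,\qquad \mathbb E(\Delta X_j)^2=(2+o(1))h .$$

*The expected time integral of the number of prompts is at most $(1+o(1))\lambda(\mathbf{Latency}^*+sx/\theta)$ times the expected duration.*

*(b) In a solo of tier $i$, $\mathbb E(\Delta X_j)^2\le cL^2h$ for all $j$, and $\mathbb E\Delta X_j\le-(\omega/\theta)h$ for $j<i$.*

*(c) In a round or a solo, $|\Delta X_j|\le c\,\theta\varepsilon^{-9/10}$ outside a negligible event. Each moment of $\Delta X_j$ is at most polynomial in $1/\varepsilon$.*

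*(d) Among actions started before any fixed time, the expected sum of $h$ over solos is at most $2\theta\sum_jK_j$ times the expected sum over rounds.*

The proof is in Appendix F.2. By (c), the negligible events contribute a superpolynomially small multiple of $h$ to each Taylor expansion below, and we absorb them without further comment. We also record that

$$\theta\sum_jK_j\le\varepsilon\Lambda^3,\qquad \varepsilon\Lambda^3L^2/\omega\to0,\qquad \omega\sum_jK_j\to0. \tag{10}$$

Let $\bar x=\limsup_{T\to\infty}\mathbb E\sum x_+h\,/\,\mathbb E\sum h$, where both sums run over actions started before $T$.

**Lemma C.2.** *Under the assumptions of Lemma C.1, PARK has latency at most $(1+o(1))(\mathbf{Latency}^*+s\bar x/\theta)$.*

The proof is in Appendix F.3.

### C.2 Matching the Lower Bound

By slow variation, $\kappa'\to(1+\delta)^4\kappa_\infty$ in Proposition B.3. Since $1/\varepsilon=o(1/\theta)$ and $\Psi$ is continuous, letting $\delta\to0$ proves the lower bound.

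For the upper bound, it suffices by Lemma C.2 to achieve $\bar x\le\Psi(\kappa_\infty)+2\delta+o(1)$ for each $\delta>0$.

If $\kappa_\infty=0$, take $J=0$, so that $X_0=x$. By Lemma C.1, the function $x_+^2/2$ has drift at most $(1-x+o(1)(1+x))h$ in a round. It does not change during idleness. Summing over actions gives $\bar x\le1+o(1)$.

Now let $\kappa_\infty>0$. Take $p$ and $b$ from Lemma B.2 for $\kappa_\infty$, and write $\Psi=\Psi(\kappa_\infty)$. Let $K\ge1$ be a constant, chosen below.

*The plan.* Use one tier, with $k_1$ attaining $\bar r(2K\theta)$ and with $K_1=K$. This is possible with $q_1\le1$, because in any plan

$$K_j\theta=q_j\,\lambda\,\mathbb ES\,\big(G(k_j)-G(L)\big),\qquad \hat R_j=R_{k_j}\Big(1-\frac{G(L)}{G(k_j)}\Big), \tag{11}$$

and $G(L)=o(\theta)$. Slow variation gives $\kappa_1\to\kappa_\infty$. In particular $r_{k_1}\to\infty$, so $k_1\to\infty$. Since $\hat e_1/\hat R_1\le1/(l+k_1)$, condition (3) holds.

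Write $Z=X_0$, and keep RELEASE on exactly when $Z\ge b$. By (4), $Z-x=(\kappa_\infty+o(1))u$. A round starts with $x\ge0$, and with either $Z<b$ or $u=0$. As $b<\kappa_\infty$, it starts with $u\le2$.

*Rounds.* Let $V(z)=\int_0^{z_+}p$. Its second derivative is at most the Lipschitz function $p'(z_+)$. Lemma C.1(a) and (7) give

$$\begin{aligned}\mathbb E\Delta V(Z)&\le\big[p'(Z)+(u-1)p(Z)+o(1)(1+x)\big]h\\&=\big[\Psi-x+x\,(1-p(Z)/\kappa_\infty)_++o(1)(1+x)\big]h .\end{aligned}$$

To remove the third term, use $F=x_+^2(b-Z)_+^2$. On the half-plane $x\le Z$, which contains all states, its gradient is bounded and Lipschitz. Since $x=(w_0/w_1)X_1$, Lemma C.1(a) gives, for small $\varepsilon$,

$$\mathbb E\Delta F\le\big[-2Kx(b-Z)_+^2+c_b\big]h,$$

where $c_b$ depends only on $b$. Because $p(b)=\kappa_\infty$, there is a constant $A$ such that

$$x\,(1-p(z)/\kappa_\infty)\le\delta+Ax(b-z)^2\qquad\text{for }0\le x\le z\le b .$$

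Choose $K\ge c_bA/\delta$ and put $\Phi=V(Z)+AF/(2K)$. In a round,

$$\mathbb E\Delta\Phi+xh\le\big[\Psi+2\delta+o(1)(1+x)\big]h. \tag{12}$$

*Other actions.* A solo starts with $x<0$ or $Z\ge b$, so the gradient of $F$ vanishes there. Also $x_+\le b+V'(Z)$ and $\omega/\theta\ge1$. Lemma C.1(b) therefore gives $\mathbb E\Delta\Phi+x_+h\le cL^2h$. By Lemma C.1(d) and (10), these bounds sum to $o(1)\,\mathbb E\sum h$. During idleness, $\Phi$ and $x_+$ are both zero.

Sum over all actions started before $T$. Since $\Phi\ge0$ and $\Phi$ starts at zero, (12) yields $\bar x\le\Psi+2\delta+o(1)$. ∎

## D Proof of Theorem 5.1

### D.1 Alarms Are Rare

**Proposition D.1.** *Use the constants in (6). Suppose that a plan satisfies (3) and*

$$J\le c\Lambda,\qquad K_J\ge\frac{\Lambda^2}\eta,\qquad \kappa_1\ge(2+2\gamma)\Lambda,\qquad \sum_{j=2}^J\frac{10\Lambda}{K_{j-1}\kappa_j}\le\frac\delta2. \tag{13}$$

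*Then Tiered PARK has latency at most $(1+o(1))\mathbf{Latency}^*$.*

*Proof.* By Lemma C.2 it suffices to prove $\bar x=o(\eta)$. Call an action *normal* if it starts with RELEASE off. An *alarm* is a switch from off to on. A normal action has

$$x_+=(w_0/w_J)(X_J)_+\le11\Lambda/K_J=o(\eta),$$

so only the other actions need to be bounded.

*Step 1: parked memory.* At the start of a round $Q\ge Q^*$. By (4), tier $j$ then contributes at most $X_{j-1}/(\rho\kappa_j)$ to $u$. In a normal round, (13) gives

$$u\le X_0/\tilde\kappa+\delta\le1 .$$

All other rounds have $u=0$, so Lemma C.1 applies. Let $\psi(z)=(1-3\delta)z-z^2/(2\tilde\kappa)$. In a normal round,

$$\mathbb E\Delta X_0\le-(\psi'(X_0)+\delta)h,\qquad \mathbb E\Delta X_j\le-(K_j-o(1))h\quad(j\ge1). \tag{14}$$

Moreover, $\psi'\ge\delta$ on $[0,\tilde b]$, and

$$\psi(\tilde b)=\tfrac12\tilde\kappa(1-4\delta)(1-2\delta)\ge(1+\gamma/3)\Lambda .$$

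*Step 2: frequency of alarms.* Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $f_0(t)=\chi(t)e^{\psi(t)}$ and $f(t)=\chi(t)e^t$, held constant beyond $\tilde b+1$ and $5\Lambda+1$ respectively. Define

$$\Phi=f_0(X_0)+\sum_{j=1}^JK_j^{-2}f(K_jX_j/2).$$

This function is at most polynomial in $1/\varepsilon$. It is zero at the start of each run of normal actions, and at least $\eta^{-1-\gamma/3}$ at each alarm. It is zero throughout idleness. By Lemma C.1(c), a round or a solo changes each argument by $o(1)$, outside a negligible event.

Consider a normal round. If $X_0\ge2$, then (14) gives

$$\mathbb E\Delta f_0\le\big[\psi'^2+\psi''-(\psi'+\delta)\psi'+o(1)\big]f_0\,h\le\big[-\delta^2+o(1)\big]f_0\,h\le0 .$$

If $K_jX_j/2\ge2$, then the $j$th term has drift at most $(\frac14-\frac12+o(1))f\,h\le0$. A term whose argument is below $2$ has drift at most $ch$. Thus $\mathbb E\Delta\Phi\le c\Lambda h$.

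Consider a normal solo of tier $i$. It starts with $Q<Q^*$ and with all higher tiers empty. For $j\ge i$ we therefore have $X_j<0$, and the $j$th term stays zero outside a negligible event.

For $j<i$, write the $j$th term, without its weight, as $g(\xi X_j)$. Here $(g,\xi)$ is $(f_0,1)$ or $(f,K_j/2)$. Within distance $o(1)$ of the current argument, $|g''|\le c(1+g')$, with $g'$ evaluated at the current argument. Lemma C.1(b) and (10) give

$$\mathbb E\Delta g\le-g'\xi(\omega/\theta)h+c(1+g')\xi^2L^2h\le c\,\xi^2L^2h .$$

Hence $\mathbb E\Delta\Phi\le c\Lambda L^2h$ in a normal solo.

Sum over the normal actions started before $T$, using Lemma C.1(d) and (10) for the solos. The expected number of alarms is at most

$$c\,\Lambda\,\eta^{1+\gamma/3}\;\mathbb E\sum h. \tag{15}$$

*Step 3: cost of an alarm.* While RELEASE is on, the algorithm never idles, and its rounds start with $u=0$ and $X_0=x$. At all times $X_0\ge-c\eta\ge-1$. By Lemma C.1(a), (b) and (10), every such action satisfies

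$$\mathbb E\Delta(X_0+3)^2\le-x_+h .$$

The expected sum of $x_+h$ until RELEASE turns off is therefore at most the value of $(X_0+3)^2$ at the alarm. This is at most $c\Lambda^2$, unless the preceding action had a negligible outcome. By Lemma C.1(c), those outcomes add only $o(\eta)\,\mathbb E\sum h$ in total.

With (15) we obtain $\bar x\le o(\eta)+c\Lambda^3\eta^{1+\gamma/3}=o(\eta)$. ∎

### D.2 Choosing the Tiers

Fix $\beta'\in(\beta,1/2)$. Potter's bound [Bingham et al., 1987, Theorem 1.5.6] provides $y_0>0$ such that

$$\bar r(ty)\ge\tfrac12t^{-\beta'}\bar r(y)\qquad\text{whenever }t\ge1\text{ and }ty\le y_0 .$$

Assume $\kappa\ge\Lambda$, and fix $\gamma\in(0,1]$. For a constant $K\ge1$, set $K_j=2^{j-1}K$. Let $J$ be the first index with $K_J\ge\Lambda^2/\eta$, and let $k_j$ attain $\bar r(4^jK\theta)$. By (11), $q_j\le(1+o(1))2^{-j-1}$, so this defines a plan. It has $J\le c\Lambda$ and $\sum_jK_j\le4\Lambda^2/\eta$.

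Since $4^JK\theta\le4K_J^2\theta\to0$, Potter's bound and (11) give $\kappa_j\ge\frac13(4^jK)^{-\beta'}\kappa$. Therefore

$$\sum_{j\ge2}\frac{10\Lambda}{K_{j-1}\kappa_j}\le120\,K^{\beta'-1}\sum_{j\ge2}\big(4^{\beta'}/2\big)^j .$$

The series converges, so the right side is at most $\delta/2$ for a large constant $K$.

Next, $\hat e_j/\hat R_j\le1/(l+k_j)\le c/r_{k_j}$ because $r_k=O(k)$. Also $\bar r(\theta)\ge s/(d\eta^2)$. Hence

$$\sum_jK_j\hat e_j/\hat R_j\le c\,K_J^{1+2\beta'}\eta^2\to0,$$

and (3) holds.

It remains to check the condition on $\kappa_1$ in (13). We have $\kappa_1/\kappa\to(4K)^{-\beta}$.

- If $\beta=0$ and $\liminf\kappa/\Lambda>2$, choose $\gamma$ with $2+2\gamma<\liminf\kappa/\Lambda$.
- If $\beta>0$, choose $\gamma=1$ and $c_+=4(4K)^\beta$.

In both cases (13) holds for small $\varepsilon$. Propositions D.1 and B.1 prove the first limit.

### D.3 Below the Threshold

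Suppose that $\beta=0$ and $\limsup\kappa/\Lambda<2$. For a small fixed $\delta$ in Proposition B.3, slow variation gives $\kappa'\le(2-2\gamma)\Lambda$ for some $\gamma>0$ and all small $\varepsilon$. Lemma B.2 then gives $\Psi(\kappa')\ge\eta^{1-\gamma}$. Therefore

$$\varepsilon\cdot\mathrm{OPT}\ge(s/8)\,\eta^{-\gamma}-c\Lambda\to\infty .$$

For general $\beta$, take $\delta=1$. Then $\kappa'=16\kappa$, and the same argument applies with $c_-=1/8$. ∎

## E Proof of Theorem 3.1

Let $Z$ have the law of $N-k$ given $N>k$. Then

$$r_k=e_k+\frac{\mathbb E[Z(Z+1)/2]}{l+k},\qquad \mathbb E[Z(Z+1)/2]=\sum_{i\ge0}\mathbb P(Z>i)\,e_{k+i}\le e_k\sup_ie_i .$$

So $r_k$ is bounded if and only if $e_k$ is bounded.

*Unattainability.* Extra memory cannot increase OPT, so we may assume $\eta\ge\varepsilon^{1/10}$. If $r_k$ is bounded, then $\kappa'\to0$ in Proposition B.3. Hence OPT is at least of order $1/(\varepsilon\eta)$.

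Suppose now that lengths are known and $N$ is bounded, so that $S\le S_{\max}$ for a constant $S_{\max}$. The proof of Proposition B.3 used ignorance of lengths only to bound $U'$. Use $U'\le S_{\max}(Q+Y)$ instead, which replaces both $\mathbb E\hat S$ and $\bar r(\delta\theta)$ by $S_{\max}$ in Step 3. Again $\kappa'\to0$, and $\langle Q\rangle$ is at least of order $1/(\varepsilon\eta)$.

*Attainability.* We use one tier.

- If lengths are unknown and $r_k$ is unbounded, let $k_1$ attain $\bar r(\sqrt\varepsilon)$.
- If lengths are known and $N$ is unbounded, let $k$ be the largest integer with $G(k)\ge\sqrt\varepsilon$. Park a tier-1 prompt right after its prefill if $N>k$, and make no other use of the lengths. Then $m_1=l$ and $\hat R_1\ge k^2/2\to\infty$.

Lemmas C.1 and C.2 and Proposition D.1 also apply to the second rule. Their proofs need only that parking outcomes are i.i.d., that $m_1\le\hat R_1$, and that lengths are otherwise ignored.

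In both cases $r:=\hat R_1/m_1\to\infty$. Set

$$\eta=\max\{r^{-1/4},\varepsilon^{1/10}\},\qquad K_1=\Lambda^2/\eta .$$

The required load $K_1\theta=\varepsilon\Lambda^2$ is $o(\sqrt\varepsilon)$, so it is reached with some $q_1\le1$. Jensen's inequality gives $\hat R_1\ge\hat e_1^2/2$. Thus $\hat e_1/\hat R_1\le\sqrt{2/r}\le\sqrt2\,\eta^2$, and (3) holds. Finally, $\kappa_1\ge d/(s\eta^2)$, so (13) holds with $\gamma=1$. Propositions D.1 and B.1 complete the proof. ∎

## F Proof of Lemmas

### F.1 Proof of Lemma B.2

Let $I(b)$ be the integral in (5). It satisfies $I(0)=0$ and $I'(b)=1+(1-b/\kappa)I(b)$. Hence $I(b)>b$ for small $b>0$, and $I$ is bounded. The minimum in (5) is therefore attained at some $b>0$, and its value $\Psi$ is less than $1$.

The function $1+z-\Psi(1+I(z))$ is nonnegative and vanishes at $b$. Thus

$$\Psi I(b)=b+1-\Psi,\qquad \Psi I'(b)=1 .$$

Substituting the equation for $I'$ gives $\Psi I(b)=\kappa$, and so $b=\kappa-1+\Psi<\kappa$.

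Define $p=\Psi I$ on $[0,b]$, and $p(z)=z+1-\Psi$ beyond $b$. This function is $C^1$ and nonnegative. On $[0,b]$ we have $p'=\Psi+(1-z/\kappa)p>0$, so $p\le\kappa$ there, while $p\ge\kappa$ beyond $b$. This proves (7). On $[0,b]$ we also have $p'\le1+\kappa$ and

$$|p''|=|(1-z/\kappa)p'-p/\kappa|\le2+\kappa,$$

which gives the Lipschitz bounds.

For $0\le z\le b\le\kappa$, the exponent in (5) is at most $\kappa/2$. Hence $I(b)\le be^{\kappa/2}$ and $\Psi\ge e^{-\kappa/2}$. This also proves continuity at $0$. For $\kappa>0$, $\Psi$ is the minimum of a jointly continuous function over $b\in[0,\kappa]$, so it is continuous. ∎

### F.2 Proof of Lemma C.1

We have $\lambda\mathbb ES^\circ=1-\varepsilon-\theta\sum_iK_i$. By (3) and (10),

$$\lambda w_j=1-\varepsilon-\theta\sum_{i\le j}K_i+o(\theta). \tag{16}$$

In particular, $w_j\to\mathbb ES$ and $\lambda w_j\le1$.

We first study an *ideal* round, which processes $an$ independent prompts on schedule and ignores both reasons to abort. The real round agrees with it until an abort.

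*Memory.* In any iteration, the memory of the round's prompts, including those newly parked, is a sum of independent terms in $[0,l+L]$. Since $m_j\le\hat R_j$, its mean is at most

$$a\,\mathbb E\hat S+an\sum_j\pi_jm_j\le C-Y-\varepsilon^{-3/4}+cn\Lambda^3 .$$

Its variance is $O(\varepsilon^{-7/5})$. By Bernstein's inequality and a union bound over iterations, a shortage of memory is negligible.

*Queue.* For $i\le n$, the first $i$ iterations have mean total length $id+a(i\,\mathbb ES^\circ-\Gamma_i)$, where

$$\Gamma_i=\sum_{t=1}^i\mathbb E[\text{part of }S^\circ\text{ in stages}\ge t].$$

The sequence $\Gamma_i$ is nondecreasing and equals $\Gamma=O(1)$ for $i\ge L$. Apart from $id$, the total length is a sum of independent terms of size $O(\varepsilon^{-4/5})$, with variance $O(an)=O(\varepsilon^{-17/10})$. Also

$$i\,\big|\lambda d-a(1-\lambda\mathbb ES^\circ)\big|\le cn\Lambda^3=o(\varepsilon^{-9/10}).$$

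Let $Q_i$ be the number of unstarted prompts after $i$ iterations. Bernstein's inequality and Poisson concentration show that, outside a negligible event,

$$|Q_i-(Q_0-\lambda a\Gamma_i)|\le\varepsilon^{-9/10}\qquad\text{for all }i\le n. \tag{17}$$

Since $Q_0\ge Q^*$, this implies $Q_i\ge a$. So aborts are negligible.

Even an aborted round has a deterministic polynomial bound on its duration. The increments therefore have polynomially bounded moments, and we may compute with the ideal round.

*Mean increment.* The duration is $\tau=d(n+L)+\sum S^\circ$, summed over the $an$ prompts. The bracket in (4) changes by

$$w_j(\text{arrivals}-an)+\sum B ,$$

where $B=(1+\omega)D_i$ for a prompt parked in a tier $i>j$, and $B=0$ otherwise. Since $\mathbb EB=w_j-\mathbb ES^\circ$, the mean change is $(\lambda w_j-1)\mathbb E\tau+d(n+L)$.

We have $L/n=o(\eta)$ and $a\,\mathbb ES^\circ=M^*(1+\eta(1-u)+o(\eta))$. Therefore

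$$d(n+L)/\mathbb E\tau=\varepsilon-\theta(1-u)+o(\theta).$$

With (16), this gives the mean in (a).

*Second moment.* Conditioning on the prompts, the variance of the change is

$$w_j^2\lambda\,\mathbb E\tau+an\operatorname{Var}(\lambda w_jS^\circ+B).$$

The probability of parking tends to zero. Hence $S^\circ\to S$ in $L^2$, and $\mathbb EB^2\le c\,\mathbb E[S^2;\text{parked}]\to0$. The variance is therefore

$$\big(\mathbb ES+\operatorname{Var}(S)/\mathbb ES+o(1)\big)\mathbb E\tau=(2s+o(1))\,\mathbb E\tau .$$

The squared mean of $\Delta X_j$ is $o(h)$, because $(1+\sum_iK_i)^2h\le c\Lambda^6\varepsilon^{3/10}$. This gives the second moment in (a). The concentration bounds used for (17) give (c) for rounds.

*Number of prompts.* Every iteration lasts at most $d+C\sim d/\varepsilon$, and $a\sim\lambda d/\varepsilon$. Consider iteration $i+1$, where $L\le i<n$. It has four groups of prompts:

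- By (17), at most $Q_0-Q^*+o(1/\varepsilon)$ are left unstarted.
- The batch has mean size at most $a(\mathbb EN+1)$.
- Only $o(1/\varepsilon)$ are parked.
- New arrivals contribute at most $\lambda(d+C)^2/2$ to the expected integral.

In each of the other $2L=o(n)$ iterations, the expected number present is at most $Q_0+O(1/\varepsilon)$. For the last $L$ of them, this holds because their total mean length is at most $dL+a\Gamma=O(1/\varepsilon)$.

Finally, $\mathbb E\tau\sim n(d+C)$, $Q^*=O(1/\varepsilon)$ and $Q_0-Q^*=(1+o(1))\lambda sx/\theta$. This completes (a).

*Solos.* A solo of tier $i$ has duration at most $cL^2$, with mean $D_i$. The bracket in (4) gains $w_j$ for each arrival. If $j<i$, it also loses $(1+\omega)D_i$, so its mean change is at most $-\omega D_i$. In all cases the second moment of the change is at most $cL^2D_i$. Scaling gives (b), and Poisson concentration gives (c).

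Each solo finishes a prompt parked in an earlier round. The prompts parked by one round have expected total solo time at most

$$an\sum_j\pi_jD_j\le2\theta\Big(\sum_jK_j\Big)\mathbb E\tau .$$

This proves (d). ∎

### F.3 Proof of Lemma C.2

We may assume $\bar x<\infty$. During a solo or an idle period, the expected time integral of the number of prompts is at most $(1+o(1))\lambda sx_+/\theta+c/\varepsilon$ times the expected duration. Together with Lemma C.1(a), this shows that the latency is finite.

Work is therefore completed at its arrival rate. Every prompt receives at least its work $S^\circ$ during a round, so rounds occupy a fraction at least $\lambda\mathbb ES^\circ=1-o(1)$ of the time. The term $c/\varepsilon$ from the other actions thus contributes only $o(1/\varepsilon)$ to the time average. Summing over all actions and dividing by $\lambda$ proves the lemma. ∎
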